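# Near-Optimal Convergence Guarantees for Federated Learning with Partial Model Personalization and Finite-Precision Downloads

Claude

*Autonomous unpublished manuscript*

**Abstract.** In partial model personalization, $n$ clients train a shared variable and their own personal variables, and only $m$ of them are sampled in each round. Chen, Cao, Yuan and Wen proved that Scaffold-P solves the smooth non-convex problem under arbitrary heterogeneity, provided that every sampled client downloads the shared variable exactly. Under the same assumptions, we determine the round complexity at high accuracy and in high dimension when a download carries only $\beta\ge1$ bits per parameter. We give an algorithm, Relay-P, and a lower bound for all randomized protocols and all encodings. They match up to logarithmic factors for every $\beta$, and up to constants when $\beta$ is logarithmic in the inverse accuracy. With exact gradients and constant $\beta$, the cost of client sampling is of order $\frac nm2^{-\sqrt{2\beta\log_2 n}}$. It falls to the $n^{2/3}/m$ of Scaffold-P at $\beta=\frac1{15}\log_2n$, and to the optimal $\sqrt n/m$ at $\beta=\frac16\log_2n$. With worst-case gradient noise these thresholds become $\frac13\log_2n$ and $\frac12\log_2n$.

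**Key words.** federated learning, non-convex optimization, downlink compression, lower bounds

**AMS subject classifications.** 68Q11, 90C15, 90C26

## 1. Introduction

Federated learning (FL) trains a model on data that remain with the clients. When the clients differ, it is useful to share only part of the model [7, 19]. This leads to the partial model personalization problem

$$
\min_{u,\mathbf v}\ f(u,\mathbf v):=\frac1n\sum_{i=1}^nf_i(u,v_i),\qquad f_i(u,v_i)=\mathbb E_{\xi_i}[F(u,v_i;\xi_i)], \tag{1.1}
$$

where $u\in\mathbb R^{d}$ is shared and $v_i\in\mathbb R^{d_v}$ belongs to client $i$.

Suppose that $m$ random clients take part in each round and compute $K$ stochastic gradients each. Let $L$ be the smoothness constant, $F_0$ the initial gap, and $\sigma_u^2,\sigma_v^2$ the gradient variances. Put

$$
\Lambda=\frac{LF_0}{\epsilon^2},\qquad s_u=\frac{\sigma_u^2}{K\epsilon^2},\qquad s_v=\frac{m\sigma_v^2}{nK\epsilon^2}.
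$$

Chen, Cao, Yuan and Wen [5, Section 4] proved that Scaffold-P finds an $\epsilon$-stationary point, with no bound on heterogeneity, in

$$
O\Big(\Lambda\Big[1+\frac{n^{2/3}+s_u}{m}+s_v\Big]\Big) \tag{1.2}
$$

rounds. This guarantee leaves three issues open. First, each sampled client must download two real vectors exactly. Second, the usual remedy of sending compressed model increments does not apply directly, since a sampled client has missed about $n/m$ rounds. Third, the guarantee does not tell us how much precision is necessary.

We show that, with $\beta$ bits per parameter in each download, the round complexity is

$$
\widetilde\Theta\Big(\Lambda\Big[1+\frac{\sqrt n}{m}+\frac nm\max_{q\in\{1,2,\dots\}}\Big(\frac{1+s_u}{n}\Big)^{1/q}2^{-(q-1)\beta/2}+s_v\Big]\Big). \tag{1.3}
$$

The choice $q=1$ gives the usual statistical term. The terms with $q\ge2$ are the price of finite precision.

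The following heuristic explains the formula. Suppose the model moves $D$ steps every $n/m$ rounds. A download reduces a client's uncertainty about the model by a factor $2^\beta$. To know the model to within one step, a client must be sampled now, once more in the last $2^\beta$ steps, once more in the last $2^{2\beta}$ steps, and so on. About $n\prod_{k\ge0}\min(1,2^{k\beta}/D)$ clients per step are this lucky. Requiring $1+s_u$ of them gives the maximum in (1.3).

### 1.1. Contributions

- **An algorithm for every precision.** Relay-P attains (1.3) under the assumptions and stationarity measure of [5] (Theorem 3.5). With $\log_2\Lambda+O(1)$ bits per parameter it improves (1.2) in every dimension, with no logarithmic loss. The main tool is a thinning procedure that turns the strongly correlated sets of lucky clients into exactly independent samples.

- **A lower bound for all protocols.** No protocol beats (1.3), even with unlimited uploads, unlimited memory and a different message for each client (Theorem 4.5). No span or sparsifier restriction is imposed. The hard instance forces the clients to follow a path that is unpredictable at $q$ time scales at once.

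- **Precision thresholds.** The two bounds identify how many bits are needed to retain the rate of Scaffold-P, and how many are needed to reach the optimal rate (Section 3.2.3 and Corollary 4.6).

The algorithm requires $K\ge2$ and $\Lambda\ge n\log_2n$, restrictions that [5] does not have. Its codebooks have exponential size, so the result concerns rounds, samples and bits, and not running time. The lower bound requires high dimension.

### 1.2. Other related work

Without personal variables, SCAFFOLD-M [6] improves Scaffold [14] to the rate (1.2). Its variance-reduced version has $\sqrt n$ in place of $n^{2/3}$, but assumes that every sample loss is smooth. The factor $\sqrt n$ goes back to finite-sum methods [10], and Peng, Tang and Jia [17] proved it optimal for individually smooth components. We obtain this factor from the known ideas of nested and tree-based estimators [2, 23] and multilevel Monte Carlo [11]. Our contribution is the dependence on $\beta$.

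SCALLION, SCAFCOM [13] and DASHA-PP [22] combine client sampling with compressed uploads and exact downloads. Artemis [18] compresses both directions and lets a returning client catch up on what it missed. The closest algorithmic idea is DoCoFL [8], in which a client fetches an anchor model ahead of its participation and then receives a compressed correction. Here a client receives nothing outside its own rounds, and the anchor becomes a hierarchy of successive refinements [9].

The closest lower bounds are those of Gruntkowska, Tyurin and Richtárik [12] and Tyurin [21]; see also [3]. They concern random sparsifiers and workers that are always reachable, so staleness plays no role in them. Tyurin's analysis also turns on the luckiest worker. Our construction borrows the splitting of a chain among clients from [12], hidden directions and soft projection from [4], and Bernoulli gradient noise from [1].

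### 1.3. Organization

Section 2 describes the model. Section 3 develops Relay-P and proves its rate. Section 4 proves the lower bound. Technical proofs are collected in Appendix A.

## 2. Preliminaries

### 2.1. Notations and communication model

Table 1 lists the main symbols. We assume $n\ge2$. Logarithms are to base 2, and $c,C$ denote positive universal constants that may change from line to line.

*Table 1. Notation.*

| Symbol | Meaning |
|---|---|
| $n$, $m$, $p=m/n$ | number of clients, clients per round, sampling rate |
| $T$, $K$ | number of rounds, oracle calls per participation |
| $B$, $\beta=B/d$ | bits per download, bits per shared parameter |
| $x=(u,\mathbf v)$ | all variables |
| $F_0$ | upper bound on $f(x^0)-\inf f$ |
| $\Lambda,s_u,s_v$ | normalized gap and variances, defined in Section 1 |

We write $\|\mathbf v\|_n^2=\frac1n\sum_i\|v_i\|^2$ and $f_i(x)=f_i(u,v_i)$. As in [5], the goal is an output $\hat x$ with $\mathbb E\,\mathcal G(\hat x)\le\epsilon^2$, where

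$$
\mathcal G(x)=\|\nabla_uf(x)\|^2+\frac pn\sum_{i=1}^n\|\nabla_vf_i(x)\|^2 .
$$

In a **$B$-bit protocol**, all parties know $x^0$, the problem parameters, the round number and a public random seed. They may also use private randomness and keep any state.

- In round 0, every client makes up to $K$ oracle calls and uploads a message. This is the initialization used by Scaffold-P.
- In each of the rounds $1,\dots,T$, a uniformly random set of $m$ clients is drawn independently. The server sends each of them a string of $B$ bits. Each of them makes up to $K$ adaptive oracle calls and uploads an arbitrary message. The other clients are idle.

The output may be any function of the information held by the parties. In Relay-P it is simply a past iterate chosen by the server.

### 2.2. Assumptions

The following are the two assumptions under which (1.2) was proved.

**Assumption 2.1 (Smoothness).** Each $f_i$ is differentiable, and each of $\nabla_uf_i$ and $\nabla_vf_i$ is $L$-Lipschitz in $u$ and $L$-Lipschitz in $v_i$.

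**Assumption 2.2 (Stochastic gradient).** An oracle call by client $i$ returns $\nabla F(u,v_i;\xi_i)$ for a fresh independent sample. Its two blocks are unbiased, with variances at most $\sigma_u^2$ and $\sigma_v^2$.

Integrating the gradient along a segment gives

$$
f(u+\Delta u,\mathbf v+\Delta\mathbf v)\le f(x)+\langle\nabla_uf(x),\Delta u\rangle+\frac1n\sum_i\langle\nabla_vf_i(x),\Delta v_i\rangle+L\|\Delta u\|^2+L\|\Delta\mathbf v\|_n^2. \tag{2.1}
$$

Minimizing the right side at $x=x^0$ shows that $\mathcal G(x^0)\le4LF_0$.

### 2.3. The cost function

For $0<\lambda<1$ and $\nu\ge0$, define

$$
\mathcal C_\lambda(\nu)=n\max_{q\in\{1,2,\dots\}}\Big(\frac\nu n\Big)^{1/q}\lambda^{(q-1)/2},\qquad
\mathcal T_\lambda=\Lambda\Big[1+\frac{\sqrt n+\mathcal C_\lambda(1+s_u)}m+s_v\Big].
$$

The expression in (1.3) is $\mathcal T_{2^{-\beta}}$. The next lemma is proved in Appendix A.

**Lemma 2.3 (Properties of $\mathcal C_\lambda$).** The function $\mathcal C_\lambda$ is nondecreasing and subadditive. It satisfies $\mathcal C_\lambda(a\nu)\le a\,\mathcal C_\lambda(\nu)$ for $a\ge1$, and $\nu\le\mathcal C_\lambda(\nu)\le\max(\nu,n\lambda)$. If $\nu\ge1$, every maximizing $q$ satisfies $\lambda^{-q(q-1)/2}\le n$.

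Call $\lambda\in(0,3/4]$ **admissible** if the unit ball of $\mathbb R^d$ can be covered by $2^B$ balls of radius $\lambda$. One download then shrinks the radius of uncertainty about a point by the factor $\lambda$.

Rogers [20] proved that for $d\ge9$ a ball of radius $R>1$ can be covered by at most $Cd^{5/2}R^d$ unit balls. For $d<9$ the same follows from the volume bound $(3R)^d$. Hence

$$
\lambda=2^{-\beta}(Cd^{5/2})^{1/d} \tag{2.2}
$$

is admissible whenever it is at most $3/4$.

## 3. Relay-P Algorithm

Throughout this section, $\lambda$ is admissible, $K\ge2$ and $\Lambda\ge n\log n$. Let $N$ be the least power of two with $N\ge\Lambda$. Let $H$ be the least positive integer with $\lambda^{-H}\ge128HN$. Then

$$
H=O\Big(1+\frac{\log\Lambda}{\log(1/\lambda)}\Big).
$$

### 3.1. Algorithm development

Relay-P takes $N$ normalized gradient steps, each spread over several rounds. It has three components.

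**Streams.** A stream conveys a moving point to a random set of clients. Its parameters are a power of two $N'\le N$, a speed $\Delta>0$ and a size $\nu\in[1,n]$. It serves targets $\zeta_0=u^0,\zeta_1,\dots,\zeta_{N'-1}$, which the server learns one at a time and which satisfy $\|\zeta_{r+1}-\zeta_r\|\le\Delta$.

Let $w_k$ be the largest power of two not exceeding $\max(1,\lambda^{-k}/(128H))$, so that $w_0=1$. Let $H'\le H$ be the least $k\ge1$ with $w_k\ge N'$. Split the target indices into consecutive *$k$-blocks* of length $w_k$. These partitions are nested. Define

$$
\varrho_{H'}=0,\qquad\varrho_k=\lambda\big(\varrho_{k+1}+(w_{k+1}-1)\Delta\big),\qquad\alpha_k=e^8Hw_k\,\mathcal C_\lambda(\nu)/n .
$$

Each $k$-block has an approximation within $\varrho_k$ of its first target. The single $H'$-block has the approximation $u^0$. When $\zeta_r$ arrives, the server does the following for each $k=H'-1,\dots,0$ such that $w_k$ divides $r$.

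1. The point $\zeta_r$ lies within $\varrho_{k+1}+(w_{k+1}-1)\Delta$ of the approximation of the enclosing $(k+1)$-block. The server chooses a $B$-bit codeword that locates it within $\varrho_k$.
2. A Poisson variable $P$ of mean $2n\alpha_k$ is read from the public seed. The server sends the codeword to all sampled clients during a *window* of $\lceil P/m\rceil$ rounds.

A client that holds all $H'$ codewords for index $r$ knows an approximation of $\zeta_r$, and it replies in the last window. The server uses only the replies of a *marked* subset $X_r$ of these clients. Lemma 3.2 constructs this subset so that every client is marked independently with a known probability $\pi$.

**Anchors.** Let $J$ be the least integer with $4^J\ge n$. For $0\le j\le J$, put

$$
\delta_j=2^j\epsilon/L,\qquad\kappa_j=(1+\min(j,J-j))^2,\qquad\nu_j=\kappa_j(4^j+s_u).
$$

Let $\mathcal N_j\subset\mathbb R^d$ be a maximal set that contains $u^0$ and has pairwise distances at least $\delta_j$. Every point is within $\delta_j$ of $\mathcal N_j$. Shared gradients are evaluated at *anchors* in these sets, which clients can recover exactly. Level $j$ runs $\lceil\nu_j/n\rceil$ independent streams with parameters $N'=N/2^j$, $\Delta=4\delta_j$ and $\nu=\min(\nu_j,n)$.

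**Personal phases.** Let $b_v=1+\lfloor s_v\rfloor$. A personal phase at step $t$ lasts $\lceil4(H+5b_v)/p\rceil$ rounds. In its first $H$ participations, a client receives successive codewords for $u^t$, starting from the ball of radius $N\delta_0$ around $u^0$. They give a point $\hat u$ with $\|\hat u-u^t\|\le\lambda^HN\delta_0\le\delta_0$.

In its next $5b_v$ participations, the client forms five averages, each of $b_vK$ stochastic $v$-gradients at $(\hat u,v_i^t)$. Among the five it selects the center $\hat g_i^t$ of a smallest ball containing three of them; this is the median rule of Nemirovski and Yudin [16]. It then sets $v_i^{t+1}=v_i^t-\hat g_i^t/(4L)$. A client with too few participations keeps $v_i^t$.

> **Algorithm 1: Relay-P**
>
> **Input:** $x^0$. In round 0, client $i$ uploads the average $c_i$ of $K$ stochastic $u$-gradients at $x^0$. Each stream of level $J$ keeps its own copy of $(c_i)_i$ at the server.
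>
> **For** $t=0,\dots,N-1$:
>
> 1. **For** $j=J,\dots,0$ such that $2^j$ divides $t$:
>    - Let $a_j$ be a nearest point of $\mathcal N_j$ to $u^t$, and set $z_j=(a_j,\mathbf v^t)$.
>    - If $j<J$, each stream of level $j$ serves the target $a_j+(a_{j+1}-a_j)/16$. A reply $Y_i$ estimates $\nabla_uf_i(z_j)-\nabla_uf_i(z_{j+1})$, using $\lfloor K/2\rfloor$ samples at each point. A stream with marked set $X$ returns $\frac1{n\pi}\sum_{i\in X}Y_i$.
>    - If $j=J$, each stream serves the target $a_J$. A reply $Y_i$ estimates $\nabla_uf_i(z_J)$ from $K$ samples. The stream returns $\frac1n\sum_ic_i+\frac1{n\pi}\sum_{i\in X}(Y_i-c_i)$, and then sets $c_i\leftarrow Y_i$ for $i\in X$.
>    - Let $G_j$ be the average of the returned values.
> 2. Set $g^t=\sum_{j=0}^JG_j$.
> 3. With probability $p$, decided by the public seed, run a personal phase. Otherwise set $\mathbf v^{t+1}=\mathbf v^t$.
> 4. Set $u^{t+1}=u^t-\delta_0g^t/\|g^t\|$, with no move if $g^t=0$.
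>
> **Output:** $x^{\hat t}$, where $\hat t$ is uniform among the $N/2$ steps with the smallest $\|g^t\|$.

The timetable depends only on the public seed, so a sampled client always knows the purpose of the current round. To make the number of rounds deterministic, we add a *safeguard*. If the number of personal phases or the sum of all Poisson variables exceeds six times its mean, the algorithm returns $x^0$ at once.

### 3.2. Convergence analysis

The lemmas below concern the algorithm without the safeguard.

#### 3.2.1. Supporting lemmas

A client that holds a coarse codeword remains eligible for many consecutive targets. Using all eligible clients would therefore correlate the samples with the iterates. The first lemma removes this correlation by the standard method of sequential domination (see [15]).

**Lemma 3.1 (Thinning).** Let $b\ge1$ be an integer, let $0<\mu\le b\alpha$, and put $\mu'=\alpha\mu/(1+b\alpha)$. Let $Z,W_1,\dots,W_b$ be independent Bernoulli variables, where $Z$ has mean $1-e^{-\mu}$ and each $W_l$ has mean $1-e^{-2\alpha}$. Using independent coins, one can generate independent Bernoulli variables $X_l\le ZW_l$ of mean $1-e^{-\mu'}$, without looking at $W_{l+1},\dots,W_b$ when generating $X_l$.

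*Proof.* Suppose $X_1,\dots,X_{l-1}$ have been generated, and let $\varphi_l=\mathbb P(Z=1\mid X_1,\dots,X_{l-1})$. If one of them equals 1, then $\varphi_l=1$. Otherwise $\varphi_l=1-e^{-\mu+(l-1)\mu'}$. In both cases $\varphi_l\ge1-e^{-a}$, where

$$
a=\mu-(b-1)\mu'=\mu'(1+1/\alpha).
$$

Since $\mu'\le\alpha$ and $(1-e^{-s})/s$ decreases in $s$,

$$
1-\frac{1-e^{-\mu'}}{1-e^{-a}}=e^{-\mu'}\,\frac{1-e^{-\mu'/\alpha}}{1-e^{-a}}\ge\frac{e^{-\alpha}}{1+\alpha}\ge e^{-2\alpha}.
$$

Thus $(1-e^{-\mu'})/((1-e^{-2\alpha})\varphi_l)\le1$. Let $X_l$ be $ZW_l$ times a coin with this success probability. Its conditional mean given $X_1,\dots,X_{l-1}$ is $1-e^{-\mu'}$. ∎

**Lemma 3.2 (Guarantees of a stream).**

(a) A client holding all $H'$ codewords for index $r$ knows $\zeta_r$ to within $\Delta/128$.

(b) The server can choose online a set $X_r$ of such clients, by a rule that ignores the targets and replies, so that the events $\{i\in X_r\}$ are independent over $(i,r)$ and have a known common probability $\pi\ge\nu/(2n)$.

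(c) The stream uses at most $HN'+P_{\rm tot}/m$ rounds, where $P_{\rm tot}$ is Poisson with mean between $N'$ and $CH^2N'\mathcal C_\lambda(\nu)$.

*Proof.* Since $w_k-1\le\lambda^{-k}/(128H)$, we have

$$
\varrho_0=\sum_{k=1}^{H'}\lambda^k(w_k-1)\Delta\le\Delta/128 .
$$

This proves (a). For each $k<H'$ there are $N'/w_k$ windows, each with Poisson mean $2n\alpha_k$. This proves (c).

For (b), the server first extracts from each round $m$ independent uniform indices that all belong to the sampled set. To do so, it draws $m$ independent uniform indices and relabels their distinct values by a uniformly random injection into the sampled set. In each window it keeps the first $P$ extracted indices. By Poisson splitting, the clients appear among them independently, each with probability $1-e^{-2\alpha_k}$. Different windows are independent.

Put $\mu_{H'}=\alpha_{H'}$ and $\mu_k=\alpha_k\mu_{k+1}/(1+\alpha_{k+1})$. By induction, $\mu_k\le\alpha_k$. Mark each client for the $H'$-block independently with probability $1-e^{-\mu_{H'}}$. For each client and each $(k+1)$-block, apply Lemma 3.1 with

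$$
b=w_{k+1}/w_k,\qquad\alpha=\alpha_k,\qquad\mu=\mu_{k+1}.
$$

Here $Z$ is the client's mark for that block, and $W_l$ records its appearance in the window of the $l$-th sub-block.

By downward induction on $k$, the marks for the $k$-blocks are independent with mean $1-e^{-\mu_k}$, and a marked client holds the codewords of its block and of all enclosing blocks. Let $X_r$ be the set marked for the 0-block $\{r\}$.

It remains to bound $\mu_0$. Put $\gamma=\mathcal C_\lambda(\nu)/n\le1$. Since $w_k\ge\lambda^{-k}/(256H)$, we have $\alpha_k\ge\gamma\lambda^{-k}$. Therefore

$$
\mu_0=\alpha_0\prod_{k=1}^{H'}\frac{\alpha_k}{1+\alpha_k}\ge e^8\gamma\prod_{k\ge1}\frac{\gamma\lambda^{-k}}{1+\gamma\lambda^{-k}}\ge\prod_{k\ge0}\min(1,\gamma\lambda^{-k}).
$$

The last step uses $\frac a{1+a}\ge\min(1,a)e^{-\min(a,1/a)}$. The values $\min(a,1/a)$ sum to at most 8 along a geometric sequence of ratio at least $4/3$.

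The last product equals $\gamma^q\lambda^{-q(q-1)/2}$ for some $q\ge1$. By the definition of $\mathcal C_\lambda$, this is at least $\nu/n$. Hence $\pi=1-e^{-\mu_0}\ge\nu/(2n)$. ∎

We can now check that Algorithm 1 is well defined. At step $t$, the anchor $a_j$ dates from step $t_j=2^j\lfloor t/2^j\rfloor$. Each step moves $u$ by at most $\delta_0$, so

$$
\|a_j-a_{j+1}\|\le\delta_j+\delta_j+2\delta_j=4\delta_j. \tag{3.1}
$$

A level-$j$ target is thus within $\delta_j/4$ of $a_j$ and within $5\delta_j/4$ of $u^{t_j}$. Consecutive targets differ by at most $4\delta_j$, as required.

By Lemma 3.2(a), a replying client knows a point $\hat\zeta$ within $\delta_j/32$ of the target. The nearest point of $\mathcal N_j$ to $\hat\zeta$ is $a_j$. For $j<J$, the point $a_j+16(\hat\zeta-a_j)$ is within $\delta_j/2$ of $a_{j+1}$, which identifies $a_{j+1}$ as well. Both anchors are recovered exactly. In particular, the sampling within a stream affects the iterates only through its marked sets.

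Let $I_i^t$ indicate that client $i$ updates its personal variable at step $t$. Define

$$
e^t=g^t-\nabla_uf(x^t),\qquad\mathcal D=\frac{L^2}N\sum_t\|\mathbf v^{t+1}-\mathbf v^t\|_n^2,\qquad\mathcal Z=\frac1{Nn}\sum_{t,i}I_i^t\|\hat g_i^t-\nabla_vf_i(x^t)\|^2 .
$$

The gradients grow at most linearly, so all iterates have finite second moments and $\mathbb E\mathcal D<\infty$. The next lemma is proved in Appendix A.

**Lemma 3.3 (Bounding $\mathcal Z$).** The variable $I_i^t$ is independent of $x^t$ and has mean at least $p/2$. Moreover, $\mathbb E\mathcal Z^2\le C\epsilon^4$.

**Lemma 3.4 (Bounding $e^t$).** It holds that $\frac1N\sum_t\mathbb E\|e^t\|^2\le C(\epsilon^2+\mathbb E\mathcal D)$.

*Proof.* The quantities estimated by $G_0,\dots,G_J$ sum to $\nabla_uf(z_0)$, which is within $L\delta_0=\epsilon$ of $\nabla_uf(x^t)$. By Lemma 3.2(b), each returned value is unbiased given the earlier marked sets, the replies used so far and the earlier personal phases. The errors of different levels and streams are therefore orthogonal.

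Every reply has variance at most $2\sigma_u^2/\lfloor K/2\rfloor\le6s_u\epsilon^2$. For $j<J$, one stream has variance at most $\frac1{n^2\pi}\sum_i\mathbb E\|Y_i\|^2$. For $j=J$, the same holds with $Y_i-c_i$ in place of $Y_i$. Since $\lceil\nu_j/n\rceil n\pi\ge\nu_j/2$, the mean squared error of $G_j$ is at most

$$
\frac2{\nu_j}\big(A_j+6s_u\epsilon^2\big). \tag{3.2}
$$

Here $A_j=\frac1n\sum_i\mathbb E\|\nabla_uf_i(z_j)-\nabla_uf_i(z_{j+1})\|^2$ for $j<J$. For the top level, $A_J=\frac1n\sum_i\mathbb E\|\nabla_uf_i(z_J)-c_i\|^2$, with $c_i$ taken before its update. By symmetry, $A_J$ is the same for all streams.

Let $j<J$. By (3.1) and the Cauchy–Schwarz inequality,

$$
A_j\le32\cdot4^j\epsilon^2+2L^2\,2^j\sum_{t_{j+1}\le l<t_j}\mathbb E\|\mathbf v^{l+1}-\mathbf v^l\|_n^2 .
$$

Each $l$ occurs for at most $2^j$ values of $t$. The average of $A_j$ over $t$ is thus at most $C4^j(\epsilon^2+\mathbb E\mathcal D)$.

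For $j=J$, we have $\nu_J\ge n$, so $\pi\ge1/2$. Write $A_J^{(r)}$ for the value at step $r2^J$. Then $A_J^{(0)}\le s_u\epsilon^2$. Consecutive anchors differ by at most $3\delta_J$, so

$$
A_J^{(r+1)}\le\frac32\Big(\frac12A_J^{(r)}+s_u\epsilon^2\Big)+6L^2\Big(9\delta_J^2+2^J\sum_{r2^J\le l<(r+1)2^J}\mathbb E\|\mathbf v^{l+1}-\mathbf v^l\|_n^2\Big).
$$

Summing over $r$ bounds the average of $A_J$ by $Cs_u\epsilon^2+C4^J(\epsilon^2+\mathbb E\mathcal D)$.

For every $j$, the average of (3.2) is therefore at most $C(\epsilon^2+\mathbb E\mathcal D)/\kappa_j$. Finally, $\sum_j1/\kappa_j\le4$. ∎

#### 3.2.2. Convergence rate

**Theorem 3.5 (Convergence with finite-precision downloads).** Let Assumptions 2.1 and 2.2 hold, let $K\ge2$ and $\Lambda\ge n\log n$, and let $\lambda$ be admissible. Relay-P, run with $c\epsilon$ in place of $\epsilon$, is a $B$-bit protocol with $\mathbb E\,\mathcal G(\hat x)\le\epsilon^2$ and

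$$
T\le C\Big(1+\frac{\log\Lambda}{\log(1/\lambda)}\Big)^2\,\mathcal T_\lambda .
$$

*Proof.* We first analyze the run with parameter $\epsilon$.

*Accuracy.* The shared step satisfies $\langle\nabla_uf(x^t),\Delta u\rangle\le-\delta_0\|g^t\|+\delta_0\|e^t\|$. If $I_i^t=1$, the personal step satisfies

$$
\langle\nabla_vf_i(x^t),\Delta v_i\rangle+L\|\Delta v_i\|^2=\frac{\|\hat g_i^t-\nabla_vf_i(x^t)\|^2-\|\nabla_vf_i(x^t)\|^2}{8L}-L\|\Delta v_i\|^2 .
$$

Let $\bar g$ and $\bar e$ be the averages of $\|g^t\|$ and $\|e^t\|$, and let $\mathcal V=\frac1{Nn}\sum_{t,i}I_i^t\|\nabla_vf_i(x^t)\|^2$. Sum (2.1) over $t$ and multiply by $L/N$. On every sample path,

$$
\epsilon\bar g+\mathcal V/8+\mathcal D\le2\epsilon^2+\epsilon\bar e+\mathcal Z/8. \tag{3.3}
$$

Taking expectations and using Lemmas 3.3 and 3.4, we get $\mathbb E\mathcal D\le C\epsilon^2+C\epsilon\sqrt{\epsilon^2+\mathbb E\mathcal D}$. Hence $\mathbb E\mathcal D\le C\epsilon^2$. It follows that $\frac1N\sum_t\mathbb E\|e^t\|^2\le C\epsilon^2$ and $\mathbb E\mathcal V\le C\epsilon^2$. Squaring (3.3) gives $\mathbb E\bar g^2\le C\epsilon^2$.

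The output rule ensures $\|g^{\hat t}\|\le2\bar g$, and it selects each step with conditional probability at most $2/N$. By the first part of Lemma 3.3,

$$
\mathbb E\,\mathcal G(x^{\hat t})\le8\,\mathbb E\bar g^2+\frac4N\sum_t\mathbb E\|e^t\|^2+4\,\mathbb E\mathcal V\le C\epsilon^2 .
$$

*Safeguard.* By Chernoff's bound, a binomial or Poisson variable of mean $\mu$ exceeds $6\mu$ with probability at most $2^{-6\mu}$. Both means in the safeguard are at least $\Lambda/n$. Since $\Lambda/n\ge\log n$, we have $\Lambda\le2^{2\Lambda/n}$. The safeguard is thus triggered with probability at most $2/\Lambda$. It adds at most $(2/\Lambda)\cdot4LF_0=8\epsilon^2$ to the error.

*Rounds.* The personal phases take $O(N(H+s_v))$ rounds. By Lemma 3.2(c), and because $\mathcal C_\lambda(\nu)=\nu$ for $\nu\ge n$, the streams take

$$
O\Big(H^2N\sum_{j=0}^J2^{-j}\big(1+\mathcal C_\lambda(\nu_j)/m\big)\Big)
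$$

rounds. For $\nu\ge1$, the cases $q=1$, $q=2$ and $q\ge3$ give $\mathcal C_\lambda(\nu)\le\nu+\sqrt{n\lambda\nu}+\nu^{1/3}\mathcal C_\lambda(1)$. Apply this to $\nu=\kappa_j4^j$ and use Lemma 2.3:

$$
\begin{aligned}
\sum_j2^{-j}\mathcal C_\lambda(\nu_j)&\le\sum_j\Big[2^{-j}\kappa_j\mathcal C_\lambda(s_u)+2^j\kappa_j+\sqrt{n\lambda\kappa_j}+2^{-j/3}\kappa_j^{1/3}\mathcal C_\lambda(1)\Big]\\
&\le C\big[\mathcal C_\lambda(1+s_u)+\sqrt n+(J+1)^2\sqrt{n\lambda}\big].
\end{aligned}
$$

The last term is absorbed by the others. Indeed, $\mathcal C_\lambda(1)\ge n^{2/3}\lambda$, and

$$
(J+1)^2\sqrt{n\lambda}\le Cn^{7/12}\sqrt\lambda\le C(\sqrt n+n^{2/3}\lambda).
$$

Thus $T=O(H^2\mathcal T_\lambda)$. By Lemma 2.3, replacing $\epsilon$ by $c\epsilon$ changes this bound by a constant factor. ∎

**Corollary 3.6 (Convergence rate at logarithmic precision).** Let Assumptions 2.1 and 2.2 hold, with $K\ge2$ and $\Lambda\ge n\log n$. In every dimension, $\beta\ge\log\Lambda+C$ bits per parameter suffice for

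$$
T=O\Big(\Lambda\Big[1+\frac{\sqrt n+s_u}m+s_v\Big]\Big).
$$

*Proof.* By (2.2), $\lambda=1/\Lambda$ is admissible. Lemma 2.3 gives $\mathcal C_\lambda(1+s_u)=1+s_u$. ∎

#### 3.2.3. Convergence rate in special scenarios

In high dimension, one may read Theorem 3.5 with $\lambda=2^{-\beta}$; see Corollary 4.6. We write $\mathcal C=\mathcal C_{2^{-\beta}}$ and evaluate it in three cases.

*Constant precision.* Let $\ell=\log\frac n{1+s_u}>0$. Then $\log(n/\mathcal C(1+s_u))=\min_q[\ell/q+(q-1)\beta/2]$. The choice $q=\lceil\sqrt{2\ell/\beta}\rceil$ and the AM–GM inequality give

$$
n\,2^{-\sqrt{2\beta\ell}}\le\mathcal C(1+s_u)\le n\,2^{\beta/2-\sqrt{2\beta\ell}} .
$$

*Exact gradients.* If $\beta=\theta\log n$, then $\mathcal C(1)=n^{1-\min_q[1/q+(q-1)\theta/2]}$. Consequently,

$$
\mathcal C(1)\le n^{2/3}\iff\theta\ge\max_{q\ge2}\frac{2(q-3)}{3q(q-1)}=\frac1{15},\qquad
\mathcal C(1)\le\sqrt n\iff\theta\ge\max_{q\ge2}\frac{q-2}{q(q-1)}=\frac16 .
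$$

*Arbitrary noise.* We have $\sqrt{n2^{-\beta}\nu}\le\mathcal C(\nu)\le\max(\nu,n2^{-\beta})$. Hence $\mathcal C(\nu)\le\max(\nu,n^{2/3})$ for all $\nu$ exactly when $\beta\ge\frac13\log n$. Likewise, $\mathcal C(\nu)\le\max(\nu,\sqrt n)$ for all $\nu$ exactly when $\beta\ge\frac12\log n$.

*Table 2. Rounds divided by $\Lambda$, up to constants. Rows marked † assume high dimension and omit the factor $(1+\log\Lambda/\beta)^2$.*

| Method | Download | Rounds$/\Lambda$ |
|---|---|---|
| Scaffold-P [5] | exact | $1+(n^{2/3}+s_u)/m+s_v$ |
| SCAFFOLD-M [6], no personal variables | exact | $1+(n^{2/3}+s_u)/m$ |
| Relay-P | $\beta=\log\Lambda+O(1)$ | $1+(\sqrt n+s_u)/m+s_v$ |
| Relay-P† | $\beta=\frac13\log n$ | $1+(n^{2/3}+s_u)/m+s_v$ |
| Relay-P†, $\sigma_u=0$ | $\beta=\frac16\log n$ | $1+\sqrt n/m+s_v$ |
| Relay-P† | any $\beta\ge1$ | $1+(\sqrt n+\mathcal C(1+s_u))/m+s_v$ |

## 4. Lower Bound

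In this section, $\mathcal T=\mathcal T_{2^{-\beta}}$, $x^0=0$, and $t$ indexes rounds. For a sufficiently large universal $C$, we assume

$$
\beta\ge1,\qquad\Lambda\ge Cn\log n,\qquad d,\ d_v\ge C\Lambda\log^2(nK\mathcal T). \tag{4.1}
$$

Consider a protocol with $T\le\mathcal T$ rounds. Order its queries by round, client and call, and count the output as a last query. There are at most $Q=\lceil3nK\mathcal T\rceil$ queries.

### 4.1. Construction of the hard instance

The instance consists of $M$ locks placed along a random path. Opening a lock reveals a key, and the key reveals the position of the next lock. Half of the clients, the *guides*, can see where a lock is. Only the other half, the *openers*, can open it. The positions must therefore pass through the downlink.

Put $M=\lfloor\Lambda/(32C_0)^2\rfloor$, with $C_0$ from Lemma 4.1. Let $q$ attain the maximum in $\mathcal C(1+s_u)$. By Lemma 2.3,

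$$
\beta q(q-1)\le2\log n,\qquad2^{(q-1)\beta}\le n,\qquad q^2\le4\log n. \tag{4.2}
$$

Split the shared variable as $(y,z_1,\dots,z_M)$, where $z_j\in\mathbb R^{d_0}$ and $y\in\mathbb R^{1+d'}$. Here $d_0=\lceil128\ln(16QM)\rceil$ and $d'=d-1-Md_0$.

**The path.** Put $\ell_0=w_0=1$. For $1\le k<q$, put $\ell_k=\lceil4q2^{k\beta}\rceil$ and $w_k=8q\ell_k$. By (4.1) and (4.2), $w_k\le40q^22^{k\beta}\le M$.

For each $k$, divide $\{1,\dots,M\}$ into consecutive $k$-blocks of length $w_k$, the last one possibly shorter. Give the $b$-th block an independent velocity $\theta_{k,b}$, uniform in the unit ball of $\mathbb R^{d'}$. Define

$$
\bar y_j=\sum_{l=1}^j\Big(4\theta_{0,l}+\frac1q\sum_{k=1}^{q-1}\theta_{k,\lceil l/w_k\rceil}\Big).
$$

Let $\mathcal N\subset\mathbb R^{d'}$ be a fixed maximal set with pairwise distances at least 1. Lock $j$ is centered at $y_j=(j,\hat y_j)$, where $\hat y_j$ is a nearest point of $\mathcal N$ to $\bar y_j$. Then $\|y_1\|\le8$ and $\|y_{j+1}-y_j\|\le8$.

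The first coordinate will give smoothness. The rounding will limit what an opener can learn by visiting a lock.

**The losses.** Let $h(z)=\sqrt{1+\|z\|^2}$ and $\rho(z)=z/h(z)$. Let the keys $\omega_1,\dots,\omega_M$ be independent uniform unit vectors in $\mathbb R^{d_0}$, and put $r_j=\langle\omega_j,\rho(z_j)\rangle\in(-1,1)$. Fix three smooth functions:

- $\psi$ is nondecreasing, equals 0 on $(-\infty,1/4]$ and equals 1 on $[1/2,\infty)$;
- $\chi$ is nondecreasing, equals 0 on $(-\infty,1/8]$ and satisfies $\chi'\ge1+10\psi'$ on $[1/4,1/2]$;
- $\phi(y)$ is a nonincreasing function of $\|y\|^2$, equal to 1 for $\|y\|\le1/8$ and to 0 for $\|y\|\ge1/4$.

Write $\psi_j=\psi(r_j)$, with $\psi_0=1$ and $\psi_{M+1}=0$. Define

$$
\begin{aligned}
\Phi_{\rm key}&=\sum_{j=1}^M\Big[\frac{\|z_j\|^2}{16}-\chi(r_j)-\psi_{j+1}(1+r_j)\Big],\\
\Phi_{\rm pull}&=h(y-y_1)+\sum_{j=1}^{M-1}\psi_j\big[h(y-y_{j+1})-h(y-y_j)\big],\\
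\Phi_{\rm lock}&=-\sum_{j=1}^M\phi(y-y_j)\,\psi_{j-1}(1-\psi_j)(1+r_j).
\end{aligned}
$$

The $n_1=\lfloor n/2\rfloor$ guides have the loss $\Phi_{\rm key}+\frac n{n_1}\Phi_{\rm pull}$. The $n_2=n-n_1$ openers have the sample loss $\Phi_{\rm key}+\frac n{n_2}\frac\xi\eta\Phi_{\rm lock}$, where $\xi$ is Bernoulli with mean $\eta$. The average expected loss is $\Phi=\Phi_{\rm key}+\Phi_{\rm pull}+\Phi_{\rm lock}$.

A query **touches key $j$** if $r_j>1/8$. An oracle call **opens lock $j$** if it is made by an opener with $\xi=1$, satisfies $\|y-y_j\|<1/4$, and, when $j\ge2$, touches key $j-1$.

### 4.2. Supporting lemmas

**Lemma 4.1 (Regularity and gradient size).** There is a universal $C_0$ such that every client's expected loss has a $C_0$-Lipschitz gradient, $3\|\nabla\Phi_{\rm lock}\|\le C_0$, and $\Phi(0)-\inf\Phi\le C_0M$. Moreover, $\|\nabla\Phi\|\ge1/16$ at every point that does not touch key $M$.

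The proof is in Appendix A. To meet the assumptions, we rescale each loss $\Psi$ to

$$
u\longmapsto\frac{(32\epsilon)^2S}{L}\,\Psi\Big(\frac{Lu}{32\epsilon S}\Big) \tag{4.3}
$$

with $S=C_0$, and we choose $1/\eta=1+\sigma_u^2/(32\epsilon C_0)^2$. The smoothness is then at most $L$, the gap at most $F_0$, and the variance at most $\sigma_u^2$. The gradient norm is at least $2\epsilon$ unless key $M$ is touched. We continue to describe queries in unscaled coordinates.

**Lemma 4.2 (Keys cannot be guessed).** With probability at least $15/16$, the following holds for all $j$. Every query that touches a key of index at least $j$ is strictly preceded by an opening of lock $j$.

*Proof.* Call a query *$l$-sensitive* if it touches key $l$, touches key $l+1$, or opens lock $l$. The answer to any other query is unchanged when $r_l$ is replaced by 0.

The run with this replacement is independent of $\omega_l$. It makes the same queries as the true run, up to and including the first $l$-sensitive one. By the spherical cap bound, a fixed query touches key $l$ with probability at most $e^{-d_0/128}$. So, outside an event of probability $MQe^{-d_0/128}\le1/16$, there is no $l$ for which the first $l$-sensitive query touches key $l$.

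Now take the first query that touches some key $l\ge j$. An earlier query is $l$-sensitive. That query touches no key of index at least $j$, so it opens lock $l$. If $l>j$, it would touch key $l-1\ge j$. Hence $l=j$. ∎

Let $T_j$ be the first round in which a key of index at least $j$ is touched, with $T_0=0$. The next lemma is the only place where the bit limit enters.

**Lemma 4.3 (Reaching a lock requires recent downloads).** With probability at least $15/16$, the following holds for all $0\le k<q$. Let $j$ lie in the $k$-block starting at $j_0$, and suppose $j-j_0+1\ge\ell_k$. Then no opener queries a point with $\|y-y_j\|<1/4$ before receiving $k+1$ downloads in rounds later than $T_{j_0-1}$.

*Proof.* Fix $k$, $j$ and an opener $i$. Let $\theta$ be the velocity of the block, and condition on all other randomness.

Only the centers $y_l$ with $l\ge j_0$ depend on $\theta$. For $j_0\ge2$, they affect no answer until a key of index at least $j_0-1$ is touched. Hence the round $T_{j_0-1}$, and all downloads up to and including that round, do not depend on $\theta$. The same holds trivially for $j_0=1$.

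Consider the queries of client $i$ before its $(k+1)$-st later download. We claim that they are determined by two pieces of data:

- the contents of its first $k$ later downloads;
- for each lock $l$, the index of its first query with $\|y-y_l\|<1/4$, if there is one.

Indeed, an opener's answer depends on $\theta$ only through the lock, if any, that contains the query. At the first visit to a lock, its center is the unique point of $\mathbb Z\times\mathcal N$ within $1/4$ of the query. Later visits are recognized from that center. The client can therefore be simulated from these data.

Consequently, all these queries belong to a list of at most $2^{kB}(Q+1)^{M+1}$ points that does not depend on $\theta$.

If a query is within $1/4$ of $y_j$, the last $d'$ coordinates of its $y$-block are within $5/4$ of $\bar y_j$. Moreover, $\bar y_j$ is a fixed vector plus $a\theta$, with $a\ge4\cdot2^{k\beta}$. Comparing volumes, the probability that some listed point is that close is at most

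$$
2^{k\beta d}(Q+1)^{M+1}\Big(\frac5{16\cdot2^{k\beta}}\Big)^{d'}\le n^{1+Md_0}(Q+1)^{M+1}\Big(\frac5{16}\Big)^{d'},
$$

where we used (4.2). The first two factors on the right are $2^{O(M\log^2Q)}$. By (4.1), the bound is at most $1/(16qMn)$. A union bound over $(k,j,i)$ completes the proof. ∎

The remaining terms of $\mathcal T$ do not involve $B$. Their proofs, in Appendix A, adapt the ideas of [17] and [1] to rounds with $K$ adaptive calls.

**Lemma 4.4 (Heterogeneity and personal noise).** Assume (4.1), and suppose a protocol with $n\le T\le\mathcal T$ achieves $\mathbb E\,\mathcal G(\hat x)\le\epsilon^2$ on all instances. Then $T\ge c\Lambda s_v$. If $m\le n/400$, then also $T\ge c\Lambda\sqrt n/m$.

### 4.3. Round complexity

**Theorem 4.5 (Lower bound for all protocols).** Assume (4.1). Suppose a $B$-bit protocol achieves $\mathbb E\,\mathcal G(\hat x)\le\epsilon^2$ on every instance that satisfies Assumptions 2.1 and 2.2 and has gap at most $F_0$. Then

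$$
T\ge c\Big(1+\frac{\log n}\beta\Big)^{-3/2}\,\mathcal T_{2^{-\beta}} .
$$

*Proof.* We may assume $T\le\mathcal T$. On the instance of Section 4.1, Markov's inequality shows that the output touches key $M$ with probability at least $3/4$. With probability at least $5/8$, this event and the events of Lemmas 4.2 and 4.3 all hold. We work on their intersection.

By Lemma 4.2, every lock is opened. Let lock $j$ first be opened in round $t_j$, by client $i_j$, and put $t_0=0$. Lemma 4.2 gives $t_j\le T_j$, and Lemma 4.3 with $k=0$ gives $t_j>T_{j-1}$. Hence

$$
1\le t_1<t_2<\dots<t_M\le T .
$$

In particular, $T\ge M\ge\max(c\Lambda,n)$.

*Most locks are opened quickly.* Put $\tau=T/M$ and $W_k=4qw_k\tau$ for $1\le k<q$. Call a $k$-block $\{j_0,\dots,j_1\}$ *slow* if $t_{j_1}-t_{j_0-1}>W_k$. These durations sum to at most $T$. The slow $k$-blocks therefore contain at most $w_kT/W_k=M/(4q)$ indices.

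Also, at most $\lceil M/w_k\rceil\ell_k\le M/(4q)$ indices violate $j-j_0+1\ge\ell_k$. Discard both kinds of indices for every $k$. At least $M/2$ indices remain.

*Quick openings need lucky clients.* Draw all noise variables in advance. Call a pair $(i,t)$, with $i$ an opener and $1\le t\le T$, *lucky* if

- client $i$ is sampled in round $t$, and one of its $K$ noise variables for that round equals 1;
- for each $1\le k<q$, client $i$ is sampled in at least $k$ of the positive rounds in the open interval $(t-W_k,t)$.

For each remaining index $j$, Lemma 4.3 gives client $i_j$ at least $k+1$ participations in $(t_{j_0-1},t_j]\subseteq(t_j-W_k,t_j]$. Thus $(i_j,t_j)$ is lucky. These pairs are distinct, so the expected number of lucky pairs is at least $\frac58\cdot\frac M2\ge\frac M4$.

*Lucky clients are rare.* Luck depends only on the sampling and the noise variables. In a lucky pair, the $k$-th most recent earlier participation lies in a set of at most $W_k$ rounds. A union bound over these distinct rounds shows that a given pair is lucky with probability at most

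$$
p\,a\prod_{k=1}^{q-1}(pW_k),\qquad\text{where }a=\min(1,K\eta)\le\frac C{1+s_u}.
$$

There are at most $nT=Mn\tau$ pairs, and $W_k\le160q^32^{k\beta}\tau$. Therefore

$$
\frac M4\le Mna\,(160q^3p\tau)^q\,2^{\beta q(q-1)/2}.
$$

Solving for $\tau$ gives

$$
T=M\tau\ge\frac{c\Lambda}{q^3}\cdot\frac nm\Big(\frac{1+s_u}n\Big)^{1/q}2^{-(q-1)\beta/2}=\frac{c\Lambda\,\mathcal C(1+s_u)}{q^3m}.
$$

By (4.2), $q^3\le C(1+\log n/\beta)^{3/2}$. Combine this with $T\ge c\Lambda$ and Lemma 4.4. If $m>n/400$, then $\sqrt n/m\le400$, and that term is already covered by $T\ge c\Lambda$. ∎

**Corollary 4.6 (Round complexity).** Assume (4.1) and $K\ge2$. The least number $T^*$ of rounds in which a $B$-bit protocol can guarantee $\mathbb E\,\mathcal G(\hat x)\le\epsilon^2$ satisfies

$$
c\Big(1+\frac{\log n}\beta\Big)^{-3/2}\mathcal T_{2^{-\beta}}\ \le\ T^*\ \le\ C\Big(1+\frac{\log\Lambda}\beta\Big)^2\mathcal T_{2^{-\beta}} .
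$$

*Proof.* Take $\lambda$ from (2.2). By (4.1), $(Cd^{5/2})^{1/d}\le3/2$, so $\lambda$ is admissible and $\log(1/\lambda)\ge c\beta$. By Lemma 2.3, the maximizer in $\mathcal C_\lambda(1+s_u)$ has $q=O(\log n)$. Since $d\ge n$, the factor $(Cd^{5/2})^{q/d}$ is bounded. Hence $\mathcal T_\lambda\le C\mathcal T_{2^{-\beta}}$. Apply Theorems 3.5 and 4.5. ∎

**Remark 4.7 (Sharpness of the thresholds).** If $\Lambda$ is polynomial in $n$ and $\beta=\theta\log n$ for a fixed $\theta>0$, the two bounds agree up to a constant factor. Suppose also that $m\le\sqrt n$ and $s_v=O(1)$. Then all four thresholds of Section 3.2.3 are sharp: below each one, every protocol loses a power of $n$. For the two thresholds with noise, the loss occurs at $s_u=n^{2/3}$ and $s_u=\sqrt n$, respectively.

## 5. Conclusion

We have replaced the exact downloads in the guarantee for Scaffold-P by downloads of any precision $\beta\ge1$, and determined the resulting round complexity up to logarithmic factors. The answer is governed by the few clients that happen to be sampled repeatedly at geometrically spaced times.

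It remains open to close the logarithmic gap at constant precision, to treat $K=1$ and $\beta<1$, and to attain the same thresholds with efficiently computable codes.

## Appendix A. Proofs

We begin with a fact about the soft projection $\rho=\nabla h$. Direct differentiation gives $\nabla^2h=(I-\rho\rho^\top)/h$, and hence $\|\nabla^2h\|\le1/h$ and $\|\nabla^3h\|\le3/h^2$.

**Lemma A.1.** Let $\omega$ be a unit vector, $r(z)=\langle\omega,\rho(z)\rangle$ and $\alpha\ge1$. If $r(z)\le1/2$, then $\|z/8-\alpha\nabla r(z)\|\ge1/16$.

*Proof.* We have $\nabla r=(\omega-r\rho)/h$ and $\|\rho\|^2=1-h^{-2}$. Thus

$$
\langle z/8-\alpha\nabla r,\ \rho-\omega\rangle=\frac h8(1-h^{-2}-r)+\frac\alpha h(1-r^2-rh^{-2}).
$$

For $0\le r\le1/2$, this is at least $\frac h{16}+\frac1{8h}\ge\frac18$. For $r<0$, the inequality $1-r^2\ge h^{-2}$ bounds it below by $\frac18(h-h^{-1})+h^{-3}$. This is at least $1/8$, as one sees by separating $h\le2$ from $h\ge2$. Finally, $\|\rho-\omega\|\le2$. ∎

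**Proof of Lemma 2.3.** Each function $\nu\mapsto\nu^{1/q}$ has the monotonicity, subadditivity and scaling properties, and taking a maximum preserves them. The choice $q=1$ gives $\mathcal C_\lambda(\nu)\ge\nu$, with equality if $\nu\ge n$.

If $n\lambda\le\nu\le n$, the $q$-th term is at most $n(\nu/n)^{1/q+(q-1)/2}\le\nu$. Monotonicity handles $\nu<n\lambda$. Finally, comparing a maximizer $q\ge2$ with $q-1$ gives $\lambda^{-q(q-1)/2}\le n/\nu$. ∎

**Proof of Lemma 3.3.** The variable $I_i^t$ depends only on the coin and the sampling of the personal phase at step $t$, so it is independent of $x^t$. The number of participations in a phase is binomial with mean at least $4(H+5b_v)$. By Chebyshev's inequality, it reaches $H+5b_v$ with probability at least $1/2$.

Each of the five averages has variance at most $\sigma_v^2/(b_vK)\le\epsilon^2/p$. Suppose three of them are within $a$ of their common mean. Then the selected ball has radius at most $2a$ and contains one of these three. Its center is thus within $3a$ of the mean. Conditionally on the past, the coins and the sampling,

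$$
\mathbb P\big(\|\hat g_i^t-\nabla_vf_i(\hat u,v_i^t)\|>3a\big)\le10\big(\epsilon^2/(pa^2)\big)^3 .
$$

Integrating this tail bounds the fourth moment by $C\epsilon^4/p^2$. Replacing $\hat u$ by $u^t$ changes the gradient by at most $\epsilon$, which preserves that bound.

Let $R$ be the number of personal phases. Minkowski's inequality, applied conditionally on the coins, gives $\mathbb E\mathcal Z^2\le C\epsilon^4\,\mathbb ER^2/(pN)^2$. Since $pN\ge1$, we have $\mathbb ER^2\le2(pN)^2$. ∎

**Proof of Lemma 4.1.** *Regularity.* The first two derivatives of $r_j$ are bounded by universal constants. Each summand of $\Phi_{\rm key}$ has a bounded Hessian, and each $z_j$ occurs in at most two summands. So $\nabla^2\Phi_{\rm key}$ is bounded. The summands of $\Phi_{\rm lock}$ have disjoint supports, so its gradient and Hessian are bounded.

For $\Phi_{\rm pull}$, put $b_j(y)=h(y-y_{j+1})-h(y-y_j)$, and let $s$ be the first coordinate of $y$. Then $|b_j|\le8$. On the segment from $y-y_j$ to $y-y_{j+1}$, the first coordinate is within 1 of $s-j$. The bounds on $\nabla^2h$ and $\nabla^3h$ therefore give

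$$
\|\nabla b_j\|^2+\|\nabla^2b_j\|\le\frac C{1+(s-j)^2}.
$$

The sum over $j$ is bounded uniformly in $s$. This controls the $yy$ block of the Hessian and, by the Cauchy–Schwarz inequality, the $yz$ block. The $zz$ block is block diagonal with bounded blocks $b_j\nabla^2\psi_j$. Finally, $\Phi(0)\le9$ and $\Phi\ge-CM$.

*Gradient size.* We have $\nabla_{z_j}\Phi=z_j/8-\alpha_j\nabla r_j$, where $\alpha_j=-\partial\Phi/\partial r_j$. The only positive contributions to $\partial\Phi/\partial r_j$ are at most $8\psi'(r_j)$ from $\Phi_{\rm pull}$ and $2\psi'(r_j)$ from $\Phi_{\rm lock}$. By the choice of $\chi$,

$$
\alpha_j\ge\mathbf 1\{1/4\le r_j\le1/2\}+\psi_{j+1}+\phi(y-y_j)\psi_{j-1}(1-\psi_j).
$$

If some $r_j$ lies in $[1/4,1/2]$, Lemma A.1 applies. Otherwise every $\psi_j$ is 0 or 1. If $\psi_j=0$ and $\psi_{j+1}=1$ for some $j$, Lemma A.1 applies again.

In the remaining case, since $\psi_M=0$, there is a $j\le M$ such that $\psi_l=1$ exactly for $l<j$. If $\|y-y_j\|\le1/8$, then $\alpha_j\ge1$ and Lemma A.1 applies. Otherwise, note that the part of $\Phi$ depending on $y$ is

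$$
h(y-y_j)-(1+r_j)\phi(y-y_j).
$$

Both terms are nondecreasing in $\|y-y_j\|$. Hence $\|\nabla_y\Phi\|\ge\|\rho(y-y_j)\|\ge1/16$. ∎

**Proof of Lemma 4.4.** *Personal noise.* Give each client an independent copy of the construction in its variable $v_i$, with $q=1$ and sample loss $\Phi_{\rm key}+\Phi_{\rm pull}+\frac\xi\eta\Phi_{\rm lock}$. Each client is the opener of its own locks. Choose the scaling, $M$ and $\eta$ as before, with $\epsilon/\sqrt p$ in place of $\epsilon$ and $\sigma_v$ in place of $\sigma_u$. Then $M\ge cp\Lambda$ and $1/(K\eta)\ge cs_v$.

Some client $i$ has $\mathbb E\|\nabla_vf_i(\hat x)\|^2\le\epsilon^2/p$. The output touches its last key with probability at least $3/4$. The proof of Lemma 4.2 applies unchanged, so this client opens all $M$ locks with probability at least $11/16$.

Different locks require different calls with $\xi=1$. The expected number of such calls is at most $K\eta(1+pT)$. Thus $K\eta(1+pT)\ge M/2$. Since $pT\ge1$, we obtain $T\ge c\Lambda s_v$.

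*Heterogeneity.* Let $m\le n/400$. We spread each key over all clients, in a Gaussian version of the dense weak hiding of [17]. Take $M=\lfloor c\Lambda/\sqrt n\rfloor\ge2$ blocks $z_j\in\mathbb R^{d_1}$, with $d_1=\lceil C\log Q\rceil$. Draw independent vectors $\gamma_{j,i}\sim N(0,4I/d_1)$. Put $\bar\omega_j=n^{-1/2}\sum_i\gamma_{j,i}$ and $\omega_j=\bar\omega_j/\|\bar\omega_j\|$, and define $r_j,\psi_j$ as before. Client $i$ has exact gradients of

$$
\Psi_i=\frac1{16}\sum_{j=1}^M\|z_j\|^2-\sum_{j=1}^M\psi_{j-1}\big(3+\sqrt n\langle\gamma_{j,i},\rho(z_j)\rangle\big).
$$

With probability at least $7/8$, all $\|\gamma_{j,i}\|\le3$ and all $\|\bar\omega_j\|\in[1,3]$. On this event, each $\Psi_i$ has a $C\sqrt n$-Lipschitz gradient. The average

$$
\Psi=\frac1{16}\sum_j\|z_j\|^2-\sum_j\psi_{j-1}(3+\|\bar\omega_j\|r_j)
$$

has gap at most $6M$. If $r_M\le1/2$, the least $j$ with $r_j\le1/2$ has $-\partial\Psi/\partial r_j\ge1$, so $\|\nabla\Psi\|\ge1/16$ by Lemma A.1. After the scaling (4.3) with $S=C\sqrt n$, the instance satisfies the assumptions, and $\mathcal G\ge4\epsilon^2$ whenever $r_M\le1/2$.

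Let period 1 consist of round 0, and let each later period consist of $\tau=\lfloor n/(400m)\rfloor$ rounds. Suppose $T\le(M-1)\tau$, and assign the output to period $M$. Fix the sampling and the protocol's randomness. Consider the truncated run in which, during period $j$, only the first $j$ terms of the second sum in $\Psi_i$ are kept.

In this run, a query made by the end of period $j$ depends on $(\gamma_{j,i})_i$ only through a fixed set $I$ of at most $n/400$ clients. For $j=1$, this set contains just the querying client. For $j\ge2$, it is the set sampled in period $j$.

Except with probability $e^{-cd_1}$, the contribution of $I$ to $\bar\omega_j$ has norm at most $3/20$. The inner product of the remaining contribution with $\rho(z_j)$ is conditionally a centered Gaussian of variance at most $4/d_1$. Except with probability $e^{-cd_1}$, it is at most $1/10$.

By a union bound, with probability at least $3/4$ the norm conditions hold and, for all $j$, every query made by the end of period $j$ has $r_j\le1/4$. All omitted terms then have zero gradient at every query, so the truncated run is the true run. Its output has $\mathcal G\ge4\epsilon^2$, which contradicts the guarantee of the protocol. Therefore $T>(M-1)\tau\ge c\Lambda\sqrt n/m$. ∎
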